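Claude

*Autonomous unpublished manuscript*

Research Article

# Seasonal Demand in a Finite-Horizon Production Inventory Model: Frequency Locking and Uniqueness of the Optimal Schedule

We study the finite-horizon production lot-size model with deteriorating items and no shortages when demand is periodic. Call a setup cost *regular* if, on every planning interval, the first-order conditions have a single solution for each optimal number of cycles and for its neighbours. For every smooth periodic demand, the regular setup costs are shown to have density one at zero. If demand is a nonconstant finite Fourier series, they are nevertheless nowhere dense in the range where the long-run production frequency is positive. The reason is that the optimal frequency, as a function of the setup cost, stays at every positive rational value over a whole interval. This holds for every production rate above peak demand and every deterioration rate, including zero. It extends to nonconstant analytic demand for all but countably many deterioration rates. The main step uses Ax's theorem on functional transcendence.

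## 1. Introduction

The usual method for finite-horizon lot sizing fixes the number of cycles, solves the first-order conditions by a search in one variable, and compares consecutive numbers of cycles. It is justified when the first-order conditions have only one solution. Donaldson [1] treated linear demand, Henery [2] treated logconcave demand, and Benkherouf and Gilding [3] gave a general theory.

For a finite production rate, Teng et al. [4] asserted uniqueness with no condition on the shape of demand. Benkherouf and Boushehri [5] refuted this with a numerical example in which demand is sinusoidal. They also gave sufficient conditions for uniqueness in a model with deterioration. Like Henery's, these conditions exclude a demand that falls and later rises, so they do not apply over several seasons. Approximation algorithms for instantaneous replenishment [6, 7] allow such demand, but do not address uniqueness.

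The present paper asks for which setup costs uniqueness holds on all horizons when demand in the model of [5] is seasonal. We prove that it holds for most small setup costs whenever demand is smooth. For any nonconstant finite Fourier series, we also prove that it fails on a dense family of intervals, throughout the range where the production frequency is positive. These intervals are exactly the setup costs in that range for which a repeating plan is optimal in the long run.

The first-order conditions define an area-preserving twist map, and we borrow from the theory of such maps. The exchange arguments below are in the tradition of Aubry and Le Daeron [8]. Mather [9] showed that a rational frequency locks unless the map has an invariant circle made of periodic orbits. The use of invariant curves near a boundary goes back to Lazutkin [10].

The difficulty is to exclude circles of periodic orbits for a *given* map. Rigidity theorems for billiards assume invariant curves throughout phase space [11], or closeness to an integrable case [12]. Arnaud et al. [13] treat one-parameter families, leaving exceptional parameters for each frequency. Our main contribution, Theorem 4.4, excludes such circles for every nonconstant finite Fourier series, at every frequency and with no exceptional parameters.

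Section 2 describes the model, and Section 3 collects preliminaries. The results are proved in Section 4 and summarized in Theorem 4.7. Section 5 concludes.

## 2. Mathematical Model

We use the model of [5] under the following assumptions:

1. one item is produced at a constant rate \(p\), and each run incurs a setup cost \(K>0\);
2. stock deteriorates at a constant rate \(\alpha\ge0\);
3. there are no shortages, and each cycle begins and ends with zero stock;
4. the demand rate \(D\) is continuous, \(0<D<p\), and \(D(t+1)=D(t)\).

The period is our unit of time, called a year. A planning interval may start at any date. As in [5], the combined unit cost of holding and deterioration is normalized to 1.

Put \(b=D/p\) and \(a=1-b\). For \(\alpha>0\), let \(B\) be the periodic solution of \(B'=\alpha(b-B)\), and let \(A=1-B\). Both are positive. The cost [5, (2.18)] of a cycle \([x,y]\) of length \(h\), excluding its setup, becomes

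\[
R(x,y)=\frac p{\alpha^2}\log\{A(x)+e^{\alpha h}B(y)\}-\frac1\alpha\int_x^yD. \tag{2.1}
\]

For \(\alpha=0\), write \(b=\bar b+\psi'\) with \(\bar b\) constant and \(\psi\) periodic, and let \(\bar a=1-\bar b\). Then [5, (2.21)] becomes

\[
\frac{R(x,y)}p=\frac{\bar a\bar b}2h^2+h\{\bar a\psi(y)+\bar b\psi(x)\}-\frac12\{\psi(y)-\psi(x)\}^2-\int_x^y\psi. \tag{2.2}
\]

In both cases \(R\), \(R_x\) and \(R_y\) vanish at \(x=y\). The function \(\rho=-R_{xy}\) equals

\[
\frac{p\,a(x)b(y)e^{\alpha h}}{\{A(x)+e^{\alpha h}B(y)\}^2}\quad(\alpha>0),\qquad p\,a(x)b(y)\quad(\alpha=0),
\]

and is positive and bounded. Hence, for \(x\le x'\le y\le y'\),

\[
R(x,y')+R(x',y)-R(x,y)-R(x',y')=\int_x^{x'}\!\!\int_y^{y'}\rho\ \ge0. \tag{2.3}
\]

Taking \(x'=y\) shows that splitting a cycle strictly lowers its cost, setups aside.

A schedule on \([x,y]\) is a sequence of *nodes* \(x=t_0<\dots<t_n=y\). Let \(S_n(x,y)\) be the minimum of \(\sum R(t_{i-1},t_i)\), and let

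\[
V_K(x,y)=\min_n\{nK+S_n(x,y)\}.
\]

Both are set to zero when \(x=y\). By the splitting property, allowing equal nodes changes nothing, so the minima are attained. A minimizing schedule is *stationary*, that is,

\[
R_y(t_{i-1},t_i)+R_x(t_i,t_{i+1})=0,\qquad 0<i<n. \tag{2.4}
\]

The left side strictly decreases in \(t_{i-1}\) and in \(t_{i+1}\). Thus two consecutive nodes of a stationary schedule determine all the others.

A schedule attaining \(V_K\) is *\(K\)-optimal*. An infinite schedule is \(K\)-optimal if all its finite sections are. A *cyclic plan* is an infinite schedule with \(t_{i+q}=t_i+r\) for some positive integers \(q,r\).

**Definition 2.1.** The setup cost \(K\) is *regular* if (2.4) has exactly one solution on every planning interval, for every \(n\ge1\) within one of an optimal number of cycles.

These are the values of \(n\) compared by the stopping rule of [5, Corollary 4.8].

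## 3. Technical Preliminaries

We quote two results. The first is due to Ax [14].

**Theorem 3.1.** *Let \(y_1,\dots,y_m\) be complex-valued analytic functions on an interval, linearly independent over \(\mathbb Q\) modulo constants. Then \(\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\) has transcendence degree at least \(m+1\) over \(\mathbb C\).*

The second is the Kolmogorov–Arnold–Moser theorem with smooth dependence on the frequency. See Pöschel [15], and Shang [16] for maps. Write \(\mathbb T=\mathbb R/\mathbb Z\). For \(\gamma>0\), let

\[
\Delta=\{J\in[\tfrac12,10]:\ |kJ-l|\ge\gamma k^{-2}\text{ for all integers }k\ge1\text{ and }l\}.
\]

**Theorem 3.2.** *Let \(F_N:\mathbb T\times(0,11)\to\mathbb T\times\mathbb R\) be exact symplectic maps converging in \(C^\infty\) to \(F_\infty(\theta,J)=(\theta+J,J)\). For fixed \(\gamma\) and large \(N\), there are embeddings \(\Psi_N\) of \(\mathbb T\times[\frac12,10]\), converging to the identity in \(C^3\), such that \(F_N\circ\Psi_N=\Psi_N\circ F_\infty\) on \(\mathbb T\times\Delta\).*

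The next three lemmas, and Lemma 4.1, are versions for our model of known facts [8, 9]. We prove them because \(R\) is defined only on a half-plane and its twist need not be uniform.

**Lemma 3.3.** *Let \(t\) and \(u\) be \(K\)-optimal. Among the cycles \((t_{i-1},t_i]\) within the range covered by \(u\), at most one contains no node of \(u\).*

*Proof.* Suppose that cycles \(i<j\) both contain none. Then, for some \(k\le l\),

\[
u_{k-1}\le t_{i-1}<t_i<u_k,\qquad u_{l-1}\le t_{j-1}<t_j<u_l.
\]

Exchange the blocks \(t_i,\dots,t_{j-1}\) and \(u_k,\dots,u_{l-1}\). Two applications of (2.3) show that the combined cost does not increase. Both new schedules are therefore \(K\)-optimal, and both applications are equalities. This requires \(k<l\), \(u_{k-1}=t_{i-1}\) and \(u_{l-1}=t_{j-1}\). One new schedule then has consecutive nodes \(t_{j-2},t_{j-1},u_l\). Stationarity gives \(u_l=t_j\), a contradiction. ∎

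If \(t\) and \(u\) both cover \([x,y]\) and have \(N_t\) and \(N_u\) nodes in \((x,y]\), it follows that

\[
N_t\le N_u+2,\qquad\text{and}\qquad N_t\le N_u+1\ \text{ if \(x\) is a node of \(t\)}. \tag{3.1}
\]

**Lemma 3.4.** *There are an average cost \(c(K)\) and a production frequency \(\nu(K)\) with the following properties.*

1. *For each \(K\), the difference \(V_K(x,y)-c(K)(y-x)\) is bounded.*
2. *An optimal number \(n\) of cycles on an interval of integer length \(H\) satisfies \(|n-\nu(K)H|\le2\).*
3. *The function \(\nu\) is continuous and nonincreasing, and \(c'=\nu\). Also \(c(0+)=0\), \(\nu(0+)=\infty\) and \(\nu(\infty)=0\).*

*Proof.* Joining and splitting schedules gives

\[
V_K(x,z)\le V_K(x,y)+V_K(y,z)\le V_K(x,z)+K.
\]

With periodicity, this proves (1).

By (3.1), a long optimal schedule has between \(n-2\) and \(n+2\) nodes in each integer translate of the interval in (2) that it covers. All limit points of its number of cycles per year thus lie within \(2/H\) of \(n/H\). Since \(H\) is arbitrary, the limit \(\nu\) exists and (2) holds.

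The function \(c\) is concave, and \(\nu(K)\) is a supergradient. On a fixed interval, a number of cycles that is optimal for \(K'\) close enough to \(K\) is also optimal for \(K\). By (2), \(\nu\) is continuous, so \(c'=\nu\).

Schedules with equal cycles show that \(c(0+)=0\) and that \(c(K)/K\to0\) as \(K\to\infty\). Finally, \(R\) is at least a constant multiple of \(\min(h^2,h)\), so \(c(K)\) is at least a constant multiple of \(\sqrt K\) for \(K\le1\). The limits of \(\nu\) follow. ∎

Let \(\bar K=\sup\{K:\nu(K)>0\}\le\infty\). For \(K\ge\bar K\), the optimal number of cycles stays bounded however long the horizon is.

For \(K<\bar K\), (3.1) shows that optimal cycles have length at most \(3/\nu+1\). Deleting a node cannot lower the cost, so consecutive lengths satisfy \(h_ih_{i+1}\sup\rho\ge K\). By compactness, an infinite \(K\)-optimal schedule starts at every date, and it satisfies \(t_i=t_0+i/\nu+O(1)\).

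For positive integers \(q,r\), define

\[
z_{q,r}(s)=S_q(s,s+r),\qquad m_{q,r}=\min_s z_{q,r}(s). \tag{3.2}
\]

Thus \(z_{q,r}(s)\) is the least cost of covering \(r\) years with \(q\) cycles, starting at date \(s\).

**Lemma 3.5.** *Let \(K<\bar K\). A cyclic plan with \(q\) cycles in \(r\) years attains the average cost \(c(K)\) if and only if \(\nu(K)=q/r\). The function \(\nu\) takes each positive irrational value exactly once.*

*Proof.* Put

\[
U(y)=\inf_{x\le y}\{V_K(x,y)+cx\},\qquad G(x,y)=K+R(x,y)-U(y)+U(x).
\]

Then \(U(y)-cy\) is bounded and periodic, and \(G\ge0\). The least sum of \(G\) over one period of a cyclic plan is

\[
e(K)=qK+m_{q,r}-rc(K)\ge0. \tag{3.3}
\]

If \(e(K)=0\), the best such plan has \(G=0\) on every cycle. It is then \(K\)-optimal, and \(\nu=q/r\).

Let \(\delta=q/\nu-r\). We claim that if \(|\delta|\) is below a threshold depending only on \(K\) and the model, then

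\[
e(K)\le\delta^2\sup\rho. \tag{3.4}
\]

Take an infinite \(K\)-optimal schedule \(t\). By Lemma 3.4(1), \(\sum G(t_{i-1},t_i)<\infty\). Let \(d_i=t_{i+q}-t_i-r\). Lemma 3.3, applied to \(t\) and \((t_{i+q}-r)_i\), shows that \(d_{i-1}\le0<d_i\) occurs at most once. So the \(d_i\) eventually have one sign. Their averages tend to \(\delta\), whence

\[
\liminf(|d_{i-1}|+|d_i|)\le2|\delta|.
\]

Along a subsequence attaining this limit inferior, the \(d_i\) are small compared with the cycle lengths, and (2.3) gives

\[
G(t_{i+q-1},t_i+r)+G(t_{i-1}+r,t_{i+q})\le G(t_{i+q-1},t_{i+q})+G(t_{i-1},t_i)+|d_{i-1}d_i|\sup\rho.
\]

The cyclic plans generated by \(t_i,\dots,t_{i+q-1},t_i+r\) now prove (3.4). In particular, \(e(K)=0\) when \(\nu=q/r\).

Finally, suppose that \(\nu\) has a constant irrational value on \([K-\eta,K+\eta]\). There \(e\) is nonnegative and affine with slope \(\nu\delta\), so \(e(K)\ge\eta\nu|\delta|\). Choosing \(q,r\) with \(\delta\ne0\) small contradicts (3.4). ∎

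## 4. Optimal Production Plan

We first show what happens when \(z=z_{q,r}\) is not constant. Write \(m=m_{q,r}\) and \(Z(x,y)=S_q(x,y+r)\), defined for \(x\le y+r\). For \(x\le x'\le y'+r\) and \(y'\le y\),

\[
\Gamma:=Z(x,y)+Z(x',y')-Z(x,y')-Z(x',y)\ge0. \tag{4.1}
\]

To see this, take optimal schedules \(t,t'\) for the first two terms and apply (2.3) to their componentwise minimum and maximum.

The inequality is strict if \(x<x'\) and \(y'<y\). Indeed, let \(i\) be the first index with \(t_i\ge t_i'\). If \(t_i>t_i'\), then (2.3) is strict. Otherwise the minimum schedule starts with \(t_0,t_1\) but ends at a different date from \(t\). It is therefore not stationary, and so not optimal.

A schedule defines a *walk* \(y_l=t_{lq}-lr\), and we assign the cost \(Z(y_{l-1},y_l)\) to each step. By (4.1), deleting a local maximum or minimum \(y_l\) from a walk saves at least \(z(y_l)\). Repeating this shows that every closed walk satisfies

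\[
\sum_lZ(y_{l-1},y_l)\ge\sum_lz(y_l). \tag{4.2}
\]

**Lemma 4.1.** *If \(z_{q,r}\) is not constant, then \(\nu=q/r\) on an interval of positive length.*

*Proof.* Choose \(s^*\) with \(z(s^*)>m\), and put \(\Lambda=6r+q+1\). Let \(\eta\) be the minimum of

\[
\Gamma+\tfrac12\{z(x)+z(y)\}-m
\]

over \(x,y'\in[s^*-\Lambda,s^*]\) and \(x',y\in[s^*,s^*+\Lambda]\) with \(x'\le y'+r\). If \(\Gamma=0\), then \(x\) or \(y\) equals \(s^*\). Hence \(\eta>0\).

Take any \(K_\pm\) with \(\nu(K_-)>q/r>\nu(K_+)\ge q/(2r)\). The walk of an infinite \(K_+\)-optimal schedule tends to \(+\infty\), and that of a \(K_-\)-optimal schedule tends to \(-\infty\). All their steps are shorter than \(\Lambda\).

Follow the first kind from 0 to a large value \(w\). Follow the second kind from \(w\) until it reaches or passes 0, and close the walk with one more step. If there are \(j\) steps in all, Lemma 3.4(1) and (3.3) bound the cost above by

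\[
jm+\{c(K_+)-c(K_-)\}w+O(1).
\]

Each level \(s^*+k\Lambda\) in \((0,w)\) is crossed by an upward step and a downward step, and different levels use different steps. Exchange the endpoints within each such pair. The result is a union of closed walks through the same points. By (4.1) and (4.2), the original cost is at least \(jm+\eta w/\Lambda-O(1)\).

Thus \(c(K_+)-c(K_-)\ge\eta/\Lambda\). Since \(c\) is continuous, \(K_+\) and \(K_-\) cannot approach a common point. ∎

**Lemma 4.2.** *Suppose that \(z_{q,r}\) is not constant. For every large \(j\), there is a date \(s\) such that two different schedules attain \(S_{jq}(s,s+jr)\). No \(K\) with \(\nu(K)=q/r\) is regular.*

*Proof.* Choose \(s^*\) as before. Suppose that the minimizer is unique for every \(s\). Its walk \(y_0(s),\dots,y_j(s)\) is then continuous in \(s\), with \(y_0=y_j=s\) and \(y_l(s+1)=y_l(s)+1\).

A competing walk moves to a minimum point of \(z\), stays there, and returns. The optimal cost is therefore at most \(jm+C\), with \(C\) independent of \(s\) and \(j\). For large \(j\), (4.2) gives a point \(y_k\) with \(z(y_k)<z(s^*)\). It follows that \(s^*\) is never an interior local maximum or minimum of the walk. Deleting it and repeating \(y_k\) would lower the cost.

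Let \(\mu(s)=\max_{0<l<j}y_l(s)\). If \(\mu(s^*)\ge s^*\), continuity gives \(s\le s^*\) with \(\mu(s)=s^*\), which was just excluded. So all the interior points \(y_l(s^*)\) lie below \(s^*\). The same argument with the minimum places them above \(s^*\). This contradiction proves the first assertion.

Now let \(\nu(K)=q/r\), and let \(n\) be an optimal number of cycles on \([s,s+jr]\). Compare with the \(K\)-optimal cyclic plan from the proof of Lemma 3.5. By (3.1), \(n\le jq+1\), and \(jq\le n+1\) if \(s\) is a node of that plan. Otherwise \(jq-1\) of its cycles lie in the open interval, which contains \(n-1\) nodes of the optimal schedule. Lemma 3.3 again gives \(jq\le n+1\). Hence \(K\) is not regular. ∎

It remains to decide whether \(z_{q,r}\) can be constant. For \(q=1\), it equals, up to an additive constant,

\[
\frac p{\alpha^2}\log\{1+(e^{\alpha r}-1)B(s)\}\quad(\alpha>0),\qquad pr\psi(s)\quad(\alpha=0). \tag{4.3}
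\]

This is constant only when \(D\) is.

For \(q\ge2\), identify a cyclic plan with \(t=(t_0,\dots,t_{q-1})\). Write \(F(t)=\sum_{i=1}^qR(t_{i-1},t_i)\) and \(\mathbf 1=(1,\dots,1)\).

**Lemma 4.3.** *Let \(D\) be analytic and \(z_{q,r}\) constant. For each \(s\), the schedule \(t(s)\) attaining \(z_{q,r}(s)\) is unique and is a nondegenerate minimizer. The curve \(t(s)\) is analytic, and \(t(s+1)=t(s)+\mathbf 1\). Along it, \(F\) is constant and \(\nabla F=0\).*

*Proof.* Any such schedule minimizes \(F\) over all cyclic plans, so it is stationary at every node, including \(t_0\). If two minimizers share \(t_0\), their componentwise minimum and maximum are also minimizers. Strict monotonicity in (2.4) at \(t_0\) shows that these share \(t_1\), so they coincide.

The Hessian of \(F\) is positive semidefinite and irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its kernel is trivial or spanned by a positive vector. Deleting row and column 0 therefore leaves a positive definite matrix. Uniqueness gives continuity and the periodicity relation, and the implicit function theorem gives analyticity. ∎

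**Theorem 4.4.** *If \(D\) is a nonconstant finite Fourier series, then \(z_{q,r}\) is nonconstant for all positive integers \(q,r\), all \(p>\max D\) and all \(\alpha\ge0\).*

*Proof.* Let \(M\ge1\) be the degree of \(D\). Suppose that \(z_{q,r}\) is constant. Then \(q\ge2\), and we take the curve of Lemma 4.3. Put \(h_i=t_i-t_{i-1}\), and write \(b_i=b(t_i)\), with the same convention for other functions.

Let \(L\) be the smallest subspace of \(\mathbb R^q\) defined over \(\mathbb Q\) that contains every \(t(s)-t(0)\). It contains \(\mathbf 1\). Choose a basis of integer vectors \(e_1=\mathbf 1,e_2,\dots,e_d\), and write

\[
t(s)=t(0)+\sum_{k=1}^d\xi_k(s)e_k,\qquad \zeta_k=e^{2\pi\mathrm i\xi_k},\qquad \mathbb F=\mathbb C(\zeta_1,\dots,\zeta_d).
\]

We use three facts:

- By minimality of \(L\), the real functions \(\xi_k\) are linearly independent over \(\mathbb Q\) modulo constants.
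- Each of \(\xi_2,\dots,\xi_d\) is a constant plus a rational linear combination of the \(h_i\).
- Each \(e^{2\pi\mathrm it_i}\) is a nonzero constant times \(\zeta_1\) times a Laurent monomial in \(\zeta_2,\dots,\zeta_d\).

*Case 1: \(\alpha>0\).* The functions \(a,b,A,B\) are Fourier series of exact degree \(M\). Put

\[
P_i=A_{i-1}+e^{\alpha h_i}B_i,\qquad u_i=\frac{e^{\alpha h_i}}{P_i},\qquad v_i=\frac1{P_{i+1}}.
\]

Stationarity in (2.1) and the definition of \(P_i\) give, respectively,

\[
b_iu_i+a_iv_i=1,\qquad B_iu_i+A_{i-1}v_{i-1}=1, \tag{4.4}
\]

with indices modulo \(q\). Since \(F\) is constant, so is \(\prod P_i\). Hence

\[
\prod u_i\ \text{ is a nonzero constant},\qquad \prod\frac{u_i}{v_i}=e^{\alpha r}. \tag{4.5}
\]

By (4.4), every \(u_i\) and \(v_i\) is an affine function of \(u_0\) with coefficients in \(\mathbb F\) and nonzero slope. The first relation in (4.5) is then a polynomial equation of degree \(q\) for \(u_0\). So the \(u_i\), the \(v_i\) and the \(e^{\alpha h_i}=u_i/v_{i-1}\) are algebraic over \(\mathbb F\). The same follows for \(e^{\alpha\xi_2},\dots,e^{\alpha\xi_d}\).

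The \(2d\) functions \(\alpha\xi_k\) and \(2\pi\mathrm i\xi_k\) are linearly independent over \(\mathbb Q\) modulo constants, as one sees by taking real and imaginary parts. Theorem 3.1 gives

\[
2d+1\le\operatorname{trdeg}\mathbb F(\xi_1,\dots,\xi_d,e^{\alpha\xi_1})\le\operatorname{trdeg}\mathbb F+d+1.
\]

Thus \(\zeta_1,\dots,\zeta_d\) are algebraically independent.

There is therefore a nonarchimedean absolute value on \(\mathbb F\) that is trivial on \(\mathbb C(\zeta_2,\dots,\zeta_d)\) and has \(\|\zeta_1\|=2\). Extend it to \(\mathbb F(u_0)\). Each of \(a_i,b_i,A_i,B_i\) has absolute value \(2^M\).

By (4.5), some \(\|u_i\|\ge1\). Then (4.4) gives \(\|u_i\|=\|v_i\|=\|u_{i+1}\|=\cdots\), so all these values are at least 1. The first equation in (4.4) can be written \(b_i(u_i-v_i)=1-v_i\). Hence

\[
\|u_i/v_i-1\|\le2^{-M}<1\qquad\text{for all }i.
\]

Multiplying and using (4.5), we obtain \(\|e^{\alpha r}-1\|<1\). This is impossible, because every nonzero constant has absolute value 1.

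*Case 2: \(\alpha=0\).* We separate the cycle lengths from the seasonal phases. For \(\tau,\theta\in\mathbb R^q\), extended in the same way as \(t\), let \(h_i=\tau_i-\tau_{i-1}\), and evaluate \(a_i,b_i,\psi_i\) at \(\theta_i\). Define

\[
\Phi(\tau,\theta)=\sum_{i=1}^q\Big\{\frac{\bar a\bar b}2h_i^2+h_i(\bar a\psi_i+\bar b\psi_{i-1})-\frac12(\psi_i-\psi_{i-1})^2\Big\},
\]

\[
X_i=\bar ah_i-\psi_i+\psi_{i-1},\qquad Y_i=\bar bh_i+\psi_i-\psi_{i-1}.
\]

By (2.2), \(F(t)-p\Phi(t,t)\) is constant. At \(\tau=\theta=t(s)\), stationarity reads

\[
\frac{\partial\Phi}{\partial\tau_i}+\frac{\partial\Phi}{\partial\theta_i}=b_iX_i-a_iY_{i+1}=0. \tag{4.6}
\]

For any real \(\theta\), equations (4.6) with \(1\le i<q\), together with \(\sum h_i=r\), form a nonsingular linear system for \(h\). Indeed, a solution of the homogeneous system has components of one sign and sum zero. The solution \(h(\theta)\) is rational in the \(e^{2\pi\mathrm i\theta_i}\) and has no real poles.

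In particular, \(\xi_2,\dots,\xi_d\in\mathbb F\). Theorem 3.1 gives \(\operatorname{trdeg}\mathbb F(\xi_1)\ge d+1\), so the \(\zeta_k\) are again algebraically independent. Every rational relation among the \(e^{2\pi\mathrm i\theta_i}\) that holds on the curve thus holds on all of \(t(0)+L\).

Now regard \(\xi\) as a free variable, with \(\theta=t(0)+\sum\xi_ke_k\). It follows that \(h(\theta)\) is the vector of increments of

\[
\tau(\xi)=t(0)+\sum_{l\ge2}g_l(\xi)e_l,
\]

where the \(g_l\) are analytic and periodic in every variable. It also follows that (4.6) holds for all \(i\), and that \(\Phi(\tau(\xi),\theta)\) is constant. Differentiating and using (4.6), we get

\[
\sum_{l\ge2}\Big(\delta_{kl}-\frac{\partial g_l}{\partial\xi_k}\Big)\,\nabla_\tau\Phi\cdot e_l=0,\qquad k\ge2.
\]

For fixed \(\xi_1\), the matrix here is the Jacobian of a degree-one map of a torus, so its determinant has mean 1. Being analytic, the determinant is nonzero on a dense set. Hence \(\nabla_\tau\Phi\cdot e_l=0\) everywhere, for \(l\ge2\).

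These are linear equations for the \(g_l\). Their matrix is constant and positive definite, and their right sides are affine in the \(\psi_i\). Thus \(h(\theta)\) is an affine function of \((\psi(\theta_i))_i\) on \(t(0)+L\). For \(d=1\) this is immediate, since \(h\) is constant.

Restrict to the line \(\theta=t(0)+s\mathbf 1\). There \(X_i\) and \(Y_i\) are real Fourier series in \(s\) of degree at most \(M\). With \(\ell_i=X_i+Y_{i+1}\), equation (4.6) says

\[
X_i=a_i\ell_i,\qquad Y_{i+1}=b_i\ell_i.
\]

Degrees add under multiplication, so each \(\ell_i\) is constant. It is positive, since at \(s=0\) the quantities \(X_i\) and \(Y_i\) are the integrals of \(a\) and \(b\) over a cycle. Moreover,

\[
\psi_i-\psi_{i-1}=\bar aY_i-\bar bX_i=\bar a\,b_{i-1}\ell_{i-1}-\bar b\,a_i\ell_i.
\]

Put \(\kappa=2\pi M\). Comparing the coefficients of \(e^{\mathrm i\kappa s}\) gives

\[
e^{\mathrm i\kappa\{t_i(0)-t_{i-1}(0)\}}=\frac{1+\mathrm i\kappa\bar a\ell_{i-1}}{1-\mathrm i\kappa\bar b\ell_i}. \tag{4.7}
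\]

Taking moduli, we find \(\bar a\ell_{i-1}=\bar b\ell_i\) for all \(i\). Hence \(\bar a=\bar b=\frac12\), and the \(\ell_i\) are equal. Their sum is \(r\), so each is \(r/q\). The product of (4.7) over \(i\) now gives

\[
(1+\mathrm i\pi Mr/q)^q=(1-\mathrm i\pi Mr/q)^q.
\]

This contradicts the transcendence of \(\pi\). ∎

For general analytic demand, continuation in a parameter, as in [13], gives a slightly weaker statement.

**Lemma 4.5.** *If \(D\) is analytic and nonconstant and \(p\) is fixed, then for all but countably many \(\alpha\) every \(z_{q,r}\) is nonconstant.*

*Proof.* Fix \(q\ge2\) and \(r\). Let \(E\) be the set of \(\alpha>0\) for which \(z_{q,r}\) is constant. It is closed in \((0,\infty)\). By Lemma 4.3 and compactness, \(z_{q,r}\) is jointly analytic in \((s,\alpha)\) near each point of \(E\). The accumulation points of \(E\) therefore form an open and closed subset of \((0,\infty)\). So \(E\) is either discrete or the whole half-line.

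Up to a positive factor and an additive constant, \(z_{q,r}(s)\) is the minimum of \(\sum\log(A_{i-1}e^{-\alpha h_i}+B_i)\). As \(\alpha\to\infty\), we have \(B\to b\) uniformly, and this minimum tends to

\[
\log b(s)+(q-1)\log\min b.
\]

For the lower bound, drop the exponential terms. For the upper bound, fix distinct interior nodes near a minimum point of \(b\). The limit is nonconstant, so \(E\) is discrete. ∎

We turn to the positive result.

**Theorem 4.6.** *If \(D\in C^\infty\), the regular setup costs have density one at zero. That is, the other values in \((0,K_0)\) have outer measure \(o(K_0)\) as \(K_0\to0\).*

*Proof.* *Step 1: invariant curves.* Change time to \(\theta(t)=\sigma^{-1}\int_0^t\sqrt{\rho(u,u)}\,du\), with \(\sigma\) chosen so that \(\theta(1)=1\). Then \(R=\sigma^2\mathcal L(\theta,\theta')\), where \(\mathcal L\) is smooth across the diagonal and

\[
\mathcal L=\tfrac12(\theta'-\theta)^2+O(|\theta'-\theta|^3).
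\]

The equations \(v=-\mathcal L_\theta\) and \(v'=\mathcal L_{\theta'}\) define an exact symplectic map near \(v=0\):

\[
f(\theta,v)=(\theta+v+O(v^2),\ v+O(v^3)).
\]

Its orbits with \(v>0\) are stationary schedules. Put \(J=Nv\). One step is \((\theta+J/N,J)+O(N^{-2})\). For fixed \(j_0\) and bounded \(J\), the discrete Gronwall inequality gives, in every \(C^k\) norm,

\[
f^n(\theta,J)=(\theta+nJ/N,\ J)+O(n/N^2),\qquad n\le j_0N. \tag{4.8}
\]

So Theorem 3.2 applies to \(F_N=f^N\).

Given a small \(\varepsilon>0\), choose \(\gamma\) so that \(\Delta\) omits measure less than \(\varepsilon\) from \([\frac12,10]\). By the Lebesgue density theorem, there are \(\delta_0\in(0,\frac18)\) and a set \(\Delta^*\subset\Delta\cap[1,2]\) of measure above \(1-2\varepsilon\) with this property: for \(J^*\in\Delta^*\) and \(0<\delta\le\delta_0\), the set \(\Delta\) meets both intervals \(J^*\pm[\delta,2\delta]\). Below, \(o(1)\) refers to \(N\to\infty\), uniformly in \(J^*\), \(n\) and the planning interval.

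For \(J\in\Delta\), the curve \(C_J=\Psi_N(\mathbb T\times\{J\})\) is a graph on which all orbits of \(F_N\) are dense. By exactness, \(f(C_J)\) meets \(C_J\). Their intersection is closed and invariant under \(F_N\), so \(f(C_J)=C_J\). Along \(C_J\), any number \(n\) of steps advances \(\theta\) by \(nJ/N+o(1)\).

*Step 2: the associated setup costs.* Let \(\varphi\) be the increasing map taking a node to its successor on \(C_J\). Define \(U'(x)=-R_x(x,\varphi(x))\). Stationarity gives \(U'(y)=R_y(\varphi^{-1}(y),y)\).

Consequently \(R(x,y)-U(y)+U(x)\) has its strict minimum over \(y\ge x\) at \(y=\varphi(x)\), and the minimum value has zero derivative in \(x\). Call this value \(-K_J\). Taking \(y=x\) shows that \(K_J>0\). Summing over cycles shows that the orbits of \(\varphi\) are \(K_J\)-optimal, and that

\[
\nu(K_J)=\frac NJ,\qquad c(K_J)=\int_0^1U'=\frac{\sigma^2}N\chi_N(J). \tag{4.9}
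\]

Here \(\chi_N(J)\) is the area under \(\Psi_N(\mathbb T\times\{J\})\). The functions \(\chi_N\) tend to the identity in \(C^1\).

We also need a comparison principle. If a stationary schedule has \(t_1\ge\varphi(t_0)\), monotonicity in (2.4) gives \(t_{i+1}\ge\varphi(t_i)\) for all \(i\). Hence \(t_n\ge\varphi^n(t_0)\). The same holds with the inequalities reversed.

*Step 3: \(K_{J^*}\) is regular for \(J^*\in\Delta^*\) and large \(N\).* Let \(n\) be within one of an optimal number of cycles on \([x,y]\). By (3.1), the orbit on \(C_{J^*}\) starting at \(x\) has between \(n-2\) and \(n+2\) nodes in \((x,y]\).

Suppose first that \(n\le N/\delta_0\). Then \(\theta(y)-\theta(x)\le(n+3)(2+o(1))/N\). On a curve \(C_J\) with \(J\ge9\), the advance in \(n\) steps is at least \(n(9-o(1))/N\), which is larger. By comparison, every solution of (2.4) starts below that curve. There (4.8) shows that the final node strictly increases with the initial value of \(J\). The solution is therefore unique.

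Suppose now that \(\delta=N/n<\delta_0\). Choose \(J_\pm\in\Delta\) in \(J^*\pm[\delta,2\delta]\). Since \(\theta(y)-\theta(x)=nJ^*/N+o(1)\), comparison confines every solution to the invariant annulus between \(C_{J_-}\) and \(C_{J_+}\).

On the corresponding range of \(J\), the error \(\Psi_N^{-1}F_N\Psi_N-F_\infty\) is \(o(1)\) in \(C^3\). It vanishes on \(\mathbb T\times\Delta\), and \(J^*\) is an accumulation point of \(\Delta\). Its derivatives up to order three thus vanish at \(J=J^*\), and its first derivatives are \(o(1)\delta^2\) throughout the annulus.

In the tangent coordinates \((d\theta,dJ/\delta)\), one iterate and \(j=\lfloor n/N\rfloor\) iterates of \(\Psi_N^{-1}F_N\Psi_N\) therefore have the derivatives

\[
\begin{pmatrix}1&\delta\\0&1\end{pmatrix}+o(1)\delta
\qquad\text{and}\qquad
\begin{pmatrix}1&j\delta\\0&1\end{pmatrix}+o(1),
\]

where \(\frac12\le j\delta\le1\). Now apply the coordinate changes, and use (4.8) for the remaining \(n-jN\) steps. The derivative of the final value of \(\theta\) with respect to the initial value of \(J\) is at least \(j(1-o(1))>0\). Again the solution is unique.

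*Step 4: measure.* Let \(I_N=[\sigma^2/N,2\sigma^2/N]\). By (4.9), all but a fraction \(3\varepsilon\) of \(I_N\) consists of values \(c(K)\) with \(K\) regular. By (4.9) and monotonicity, \(c'=\nu\) lies between \(N/3\) and \(2N\) on \(c^{-1}(I_N)\). So all but a fraction \(18\varepsilon\) of \(c^{-1}(I_N)\) is regular.

As \(N\) runs through the large powers of 2, these intervals tile a right neighbourhood of zero, and their lengths are comparable to \(N^{-2}\). Since \(\varepsilon\) is arbitrary, the theorem follows. ∎

Combining these results gives the main theorem.

**Theorem 4.7.** *Let \(D\) be periodic and nonconstant, with \(0<D<p\). Suppose either that \(D\) is a finite Fourier series and \(\alpha\ge0\), or that \(D\) is analytic and \(\alpha\) lies outside a countable set depending on \(D\) and \(p\). Then the following hold.*

1. *The frequency \(\nu(K)\) takes every positive rational value on an interval of positive length, and every positive irrational value at a single point. The intervals are dense in \((0,\bar K)\).*
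2. *For \(K<\bar K\), a cyclic plan attains the optimal average cost exactly when \(K\) lies in one of these intervals. No such \(K\) is regular.*
3. *The regular setup costs are nowhere dense in \((0,\bar K)\), and have density one at zero.*
4. *Arbitrarily close to each regular \(K<\bar K\), there is a setup cost for which some planning interval has two optimal schedules with the same number of cycles.*

*Proof.* By Theorem 4.4 or Lemma 4.5, every \(z_{q,r}\) is nonconstant. Lemmas 3.5 and 4.1 describe the level sets of \(\nu\). On any open subinterval of \((0,\bar K)\), the function \(\nu\) is either a rational constant or passes through a rational value. This proves (1). Part (2) follows from Lemmas 3.5 and 4.2. Part (3) follows from (1), (2) and Theorem 4.6.

For (4), note that \(\nu(K)\) is irrational. Choose \(q/r\) close to it, and take the planning interval of Lemma 4.2 with \(j\) large. As the setup cost falls from infinity to zero, the optimal number of cycles on this interval rises from 1 to infinity. It skips no value, because two optimal numbers for one setup cost differ by at most one, by (3.1).

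Thus \(jq\) is optimal for some \(K'\), and \(|\nu(K')-q/r|\le2/(jr)\). Since the monotone function \(\nu\) takes the value \(\nu(K)\) only at \(K\), we can make \(K'\) arbitrarily close to \(K\). ∎

For demand that is only continuous, (4.3) and Lemmas 4.1 and 4.2 still apply.

**Corollary 4.8.** *Let \(D\) be any nonconstant continuous periodic demand with \(0<D<p\), and let \(\alpha\ge0\). For each integer \(r\ge1\), there is an interval of setup costs, of positive length, on which one run every \(r\) years is optimal in the long run. None of these setup costs is regular.*

## 5. Conclusion

The counterexample in [5] uses \(D(t)=2\sin(10t)+2\cos(10t)+4\). Corollary 4.8 shows that every nonconstant continuous seasonal demand gives a counterexample on a suitable planning interval. For finite Fourier series, Theorem 4.7 shows more: no condition that is stable under small changes of the setup cost can ensure regularity in the range \(K<\bar K\). Even so, for most small setup costs the first-order conditions identify the optimal schedule on every horizon. In the long run, a repeating plan is optimal on an open dense subset of \((0,\bar K)\), while for most small setup costs no repeating plan is optimal.

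The proofs give no explicit bounds on the lengths of the locking intervals, or on the horizon at which uniqueness first fails. They also leave undecided whether the locking intervals are dense for every nonconstant continuous seasonal demand.
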